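# A Sharp Incremental Stability Criterion for Sparse Dynamic Programming in Linear-Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group Lasso regularization of dynamic programming yields feedback policies for linear-quadratic (LQ) games in which each agent observes few others. The existing guarantee covers small regularization weights and convergence to a neighborhood of a stable Nash equilibrium. We prove that the regularized recursion is locally incrementally exponentially input-to-state stable, uniformly over weight schedules, if and only if an explicit joint spectral radius is below one. The weights must be small on the links that the equilibrium uses and are arbitrary on all other links. Under this criterion, constant weights give exponential convergence to a single policy, with matching upper and lower error bounds. For any dynamics and almost all costs, the assumptions of the existing guarantee imply the criterion. We also examine the conjecture that large weights stabilize the recursion. It holds for finely sampled, stabilizable and detectable agents with independent dynamics, however strongly their costs are coupled. It fails in general: in a two-player game with an exponentially stable equilibrium, every positive weight creates an oscillation proportional to that weight.

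## I. Introduction

A feedback Nash equilibrium of a dynamic game usually requires each agent to observe every other agent. Liu et al. [1] reduce this burden by solving a group Lasso problem at each stage of the dynamic program. Their main theorem assumes that the equilibrium is a locally asymptotically stable (LAS) fixed point of the coupled Riccati recursion, and concludes that the recursion is locally input-to-state stable (ISS) with respect to policy errors. Small weights therefore keep the regularized recursion near the equilibrium.

This guarantee gives no rate or error estimate, and it does not say whether the policies converge. It also gives no assurance for weights large enough to remove a nonzero link. For large weights, the authors of [1] conjecture that regularization decouples the players and makes the recursion more stable.

We contribute four results about the same algorithm.

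First, a joint spectral radius $\hat\rho$ decides whether the recursion is locally incrementally ISS at an exponential rate, uniformly over weights that are small only on the links used by the equilibrium (Theorem 1). If $\hat\rho<1$, constant weights of this kind give exponential convergence, also in nearby games. We determine the error of the limit up to constants and, for positive definite state costs, its Nash gap (Corollary 1).

Second, for any dynamics and almost all costs, the assumptions of [1] imply $\hat\rho<1$ (Theorem 2). For these games, the stronger conclusions need no additional hypothesis.

Third, we confirm the conjecture for finely sampled, stabilizable and detectable agents with independent dynamics (Theorem 3). This result assumes nothing about the unregularized recursion.

Fourth, we refute the conjecture in general (Theorem 4). The same example shows that "almost all" cannot be replaced by "all" in Theorem 2.

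## II. Related Works

### A. Riccati Recursions in Noncooperative Games

Feedback Nash equilibria of LQ games solve coupled Riccati equations [2]. Nortmann et al. [3] test the local convergence of iterative solvers through their Jacobians. Huang et al. [4] give explicit conditions for geometric convergence when the open-loop dynamics are contractive. Salizzoni et al. [5], [6] study fixed points, cycles and receding-horizon implementations. For a single agent, ISS of inexact policy and value iteration is established in [7], [8]. These works do not treat a nonsmooth regularizer, whose derivative can differ substantially from the identity even at arbitrarily small weights.

### B. Sparse Controller Design

Sparsity has been promoted in regulators [9], in games with cardinality constraints [10], and in estimators for games [11]. The closest work is [1], and we know of no sharper analysis of its recursion.

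Our proofs use several known ideas. The Jacobian of the group Lasso is due to Vaiter et al. [12]. The joint spectral radius and its adapted norms come from Rota and Strang [13]. The link between Jacobians and incremental stability belongs to contraction analysis; see [14]. The quantity (7) resembles the ideal risk of Donoho and Johnstone [15], and the genericity argument is in the spirit of Debreu [16].

## III. Preliminaries

We consider $N$ players with joint state $x=(x^1,\dots,x^N)\in\mathbb R^m$ and joint control $u=(u^1,\dots,u^N)\in\mathbb R^n$.

**Definition 1.** An LQ game with data $\Gamma=(A,B,Q,R)$ has dynamics and stage costs
$$x_{t+1}=Ax_t+Bu_t,\qquad \ell^i(x,u)=\tfrac12\big(x^\top Q^ix+u^\top R^iu\big),\tag{1}$$
where $B=[B^1\ \cdots\ B^N]$, $R^i=\operatorname{diag}(R^{i1},\dots,R^{iN})$, $Q^i\succeq0$, $R^{ij}\succeq0$ and $R^{ii}\succ0$. The terminal costs are $\frac12x^\top Z^i_{T+1}x$ with $Z^i_{T+1}\succeq0$.

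We omit linear cost terms, which do not affect the value and policy matrices. As in [1], we fix $T$ and let $t\to-\infty$.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\rho$ for the spectral radius. For $X\in\mathbb R^{n\times m}$, $X^i$ is the $i$th block row. For $b=(i,j)$, $X_b$ is the block that maps $x^j$ to $u^i$. Stability notions refer to the space of tuples $Z=(Z^1,\dots,Z^N)$ of symmetric matrices.

Define $S(Z)\in\mathbb R^{n\times n}$, $Y(Z)\in\mathbb R^{n\times m}$ and the value update $\mathcal V$ by
$$\big(S(Z)X-Y(Z)\big)^i=R^{ii}X^i-B^{i\top}Z^i(A-BX),\tag{2}$$
$$\mathcal V^i(Z,X)=Q^i+X^\top R^iX+(A-BX)^\top Z^i(A-BX).\tag{3}$$
When $S(Z)$ is invertible, let $P(Z)=S(Z)^{-1}Y(Z)$ and $\Phi(Z)=\mathcal V(Z,P(Z))$. The feedback Nash equilibrium is $u_t=-P_tx_t$, where $P_t=P(Z_{t+1})$ and $Z_t=\Phi(Z_{t+1})$ [2, Ch. 6].

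Let $\lambda=(\lambda_b)$ be nonnegative weights, with $\lambda_{(i,i)}=0$ as in [1]. For invertible $S$, put
$$\pi_{S,\lambda}(U)=\arg\min_X\ \tfrac12\|S(X-U)\|^2+\sum_b\lambda_b\|X_b\|.\tag{4}$$
Then $X=\pi_{S,\lambda}(U)$ if and only if the multiplier $\Theta=S^\top S(U-X)$ satisfies
$$\|\Theta_b\|\le\lambda_b\ \text{ for all } b,\qquad \Theta_b=\lambda_bX_b/\|X_b\|\ \text{ if }X_b\ne0.\tag{5}$$
We study the recursion
$$\hat P_t=\pi_{S(\hat Z_{t+1}),\lambda_t}\big(P(\hat Z_{t+1})+\delta_t\big),\qquad \hat Z_t=\mathcal V(\hat Z_{t+1},\hat P_t).\tag{6}$$
A stage is *well defined* if its matrix $S$ is invertible. With $\delta_t=0$ and constant weights, (6) is the algorithm of [1]. With $\lambda_t=0$, it is the disturbed system of [1, Theorem 1].

## IV. Approach

Section IV-A analyzes (6) near an equilibrium. Section IV-B treats large weights for sampled agents. All proofs are in the Appendix.

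### A. Stability of the Regularized Dynamic Program

*1) Single-stage error.* We measure the regularization applied to $U$ by
$$d_\lambda(U)=\Big(\sum_b\min\{\lambda_b,\|U_b\|\}^2\Big)^{1/2}.\tag{7}$$
This function is 1-Lipschitz in $U$ and is at most $\sum_b\lambda_b$.

**Lemma 1.** Let $S$ be invertible, $X=\pi_{S,\lambda}(U)$ and $\chi=(\sigma_{\min}(S)^{-2}+\sigma_{\max}(S)^2)^{1/2}$. Then
$$\chi^{-1}d_\lambda(U)\le\|S(X-U)\|\le\chi\,d_\lambda(U).\tag{8}$$

Unlike [1, Lemma 1], this estimate is two-sided and stays bounded as the weights grow.

*2) The criterion.* The analysis in [1] rests on the following two properties.

**Assumption 1.** $S^*=S(Z^*)$ is invertible and $\Phi(Z^*)=Z^*$.

**Assumption 2.** $Z^*$ is a LAS fixed point of $\Phi$.

Under Assumption 1, let $P^*=P(Z^*)$, $F^*=A-BP^*$ and $G^i=R^iP^*-B^\top Z^{i*}F^*$. Differentiating (2) and (3) shows that the partial derivatives of $\mathcal V$ at $(Z^*,P^*)$ and the derivative of $P$ at $Z^*$ are
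$$(\mathcal FH)^i=F^{*\top}H^iF^*,\quad(\mathcal GX)^i=X^\top G^i+G^{i\top}X,\quad \mathcal PH=(S^*)^{-1}\big[B^{i\top}H^iF^*\big]_{i=1}^N.\tag{9}$$

Let $\mathcal O$ be the set of off-diagonal blocks with $P^*_b=0$. Choose a subset $\mathcal E\subseteq\mathcal O$ and, for each $b\in\mathcal O\setminus\mathcal E$, a number $c_b\ge0$ and a block $v_b$ of unit norm. These choices define a linear map
$$KU=\mathop{\arg\min}_{X:\ X_b=0\ \forall b\in\mathcal E}\ \|S^*(X-U)\|^2+\sum_{b\in\mathcal O\setminus\mathcal E}c_b\big(\|X_b\|^2-\langle v_b,X_b\rangle^2\big).\tag{10}$$
Let $\mathcal K$ be the set of all such maps. It contains the identity. It is bounded, since comparison with $X=0$ gives $\|S^*(KU-U)\|\le\|S^*U\|$. For scalar blocks it consists of $2^{|\mathcal O|}$ projections. Define
$$L_K=\mathcal F+\mathcal GK\mathcal P,\qquad\hat\rho=\lim_{k\to\infty}\ \sup_{K_1,\dots,K_k\in\mathcal K}\|L_{K_k}\cdots L_{K_1}\|^{1/k}.\tag{11}$$
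The map $L_I$ is the Jacobian of $\Phi$ at $Z^*$.

**Definition 2.** The recursion (6) is *uniformly incrementally ISS at rate* $\kappa\in(0,1)$ if there are $C,\epsilon>0$ with the following property. Take any weight schedule with $d_{\lambda_t}(P^*)\le\epsilon$ for all $t$. Any two runs with this schedule, with terminal values within $\epsilon$ of $Z^*$ and disturbances bounded by $\epsilon$, are well defined and satisfy, for all $t\le T$,
$$\|\hat Z_t-\hat Z_t'\|\le C\kappa^{T+1-t}\|\hat Z_{T+1}-\hat Z'_{T+1}\|+C\max_{t\le s\le T}\|\delta_s-\delta'_s\|.\tag{12}$$

This definition places no restriction on the weights of the blocks in $\mathcal O$.

**Theorem 1.** Let Assumption 1 hold. The recursion (6) is uniformly incrementally ISS at some rate if and only if $\hat\rho<1$. In that case, every rate $\kappa\in(\hat\rho,1)$ is achieved and no rate below $\hat\rho$ is. For each $\kappa\in(\hat\rho,1)$, the constants can be chosen so that also
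$$\|\hat Z_t-Z^*\|\le C\kappa^{T+1-t}\|\hat Z_{T+1}-Z^*\|+C\max_{t\le s\le T}\big(\|\delta_s\|+d_{\lambda_s}(P^*)\big).\tag{13}$$

For the next result, consider a stationary policy over an infinite horizon. Let $J^i(x_1)$ be the cost of player $i$, and let $J^i_{\rm br}(x_1)$ be the infimum of that cost when the other players keep their feedback laws. The *Nash gap* of the policy is $\sup_{i,\,x_1\ne0}J^i(x_1)/J^i_{\rm br}(x_1)-1$.

**Corollary 1.** Let Assumption 1 hold and let $\hat\rho<\kappa<1$. Suppose that the unregularized run from a terminal cost $\bar Z$ is well defined, has policy matrices $P_t$, and converges to $Z^*$. Then there are $C,\xi>0$ with the following property. Take any game within $\xi$ of $\Gamma$, any terminal cost within $\xi$ of $\bar Z$, and any constant weights with $\sup_td_\lambda(P_t)\le\xi$. Let $\delta_t=0$.

(a) The run (6) is well defined and has a limit $(Z_\lambda,P_\lambda)$, the same for all these terminal costs, with
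$$\|\hat Z_t-Z_\lambda\|+\|\hat P_t-P_\lambda\|\le C\kappa^{T-t}.$$

(b) Let $(Z_{\rm N},P_{\rm N})$ be the limit for the same game with zero weights, and let $d=d_\lambda(P_{\rm N})$. Then
$$d/C\le\|Z_\lambda-Z_{\rm N}\|+\|P_\lambda-P_{\rm N}\|\le Cd.$$

(c) Block $b$ of $\hat P_t$ vanishes whenever $\lambda_b>C(d+\kappa^{T-t})$.

(d) If every $Q^i$ in $\Gamma$ is positive definite, then $P_\lambda$ is stabilizing and its Nash gap lies in $[d^2/C,\ Cd^2]$.

The weight condition holds whenever $\sum_b\lambda_b\le\xi$, which is the condition in [1]. The terminal cost need not be close to $Z^*$.

**Remark 1.** If $\mathcal G=0$, then $\hat\rho=\rho(F^*)^2$. This occurs when $\Gamma$ and $\bar Z$ describe $N$ unrelated, stabilizable and detectable regulator problems. There $\hat\rho<1$ and every $P_t$ is block diagonal, so $d_\lambda(P_t)=0$. Hence, in all sufficiently weakly coupled games near $\Gamma$, Corollary 1 holds for **every** choice of weights, with the same constants.

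*3) Generic games.* The criterion almost never demands more than [1] already assumes.

**Theorem 2.** Fix any $A$, $B$ and cross weights $R^{ij}$, $i\ne j$. For Lebesgue-almost every $(Q^i,R^{ii})_{i=1}^N$, every $Z^*$ that satisfies Assumptions 1 and 2 has $\hat\rho=\rho(L_I)<1$.

Costs with a prescribed structure may lie in the exceptional set. For them, (11) must be checked directly.

### B. Large Weights for Sampled Agents

Suppose that the agents have independent dynamics with sampling period $h$:
$$x^i_{t+1}=A_ix^i_t+B_iu^i_t,\qquad A_i=I+h\mathsf A_i+O(h^2),\quad B_i=h\mathsf B_i+O(h^2).\tag{14}$$
The stage costs are fixed and may couple the agents arbitrarily. The terminal costs are $Z^i_{T+1}=h^{-1}\bar W^i+O(1)$ with any $\bar W^i\succeq0$. A fixed terminal cost corresponds to $\bar W^i=0$.

Write $Q^i_{ij}$ for the $(i,j)$ block of $Q^i$. Let $W_{ij}(s)$, $s\ge0$, solve
$$\dot W_{ij}=Q^i_{ij}+\mathsf F_i^\top W_{ij}+W_{ij}\mathsf F_j+\mathbf 1_{i=j}\,\mathsf K_i^\top R^{ii}\mathsf K_i,\qquad W_{ij}(0)=\bar W^i_{ij},\tag{15}$$
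where $\mathsf K_i=(R^{ii})^{-1}\mathsf B_i^\top W_{ii}$ and $\mathsf F_i=\mathsf A_i-\mathsf B_i\mathsf K_i$. The diagonal equations are single-agent Riccati equations, and the others are linear. For $i\ne j$, set
$$\lambda^\star_{(i,j)}=\sup_{s\ge0}\|R^{ii}\mathsf B_i^\top W_{ij}(s)\|.\tag{16}$$

**Theorem 3.** Let each $(\mathsf A_i,\mathsf B_i)$ be stabilizable and each $(\mathsf A_i,Q^i_{ii})$ detectable. Then the thresholds (16) are finite. Consider (6) with constant weights and $\delta_t=0$.

(a) Suppose that $\lambda_b>\lambda_b^\star$ for all off-diagonal $b$. There is $h_0>0$ such that, for $0<h<h_0$, the run is well defined, every $\hat P_t$ is block diagonal, and $(\hat Z_t,\hat P_t)$ converges exponentially. The limiting policy is stabilizing. The same $h_0$ works for all larger weights.

(b) If $\lambda_b<\lambda_b^\star$ for some off-diagonal $b$, then for all small $h$ the run has a policy matrix that is not block diagonal.

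Neither Assumption 1 nor Assumption 2 is needed. The formation game of [1], with double integrators and position costs, has this form, although we do not claim that its sampling period is below $h_0$.

## V. Destabilization in a Leader–Follower Game

Without fine sampling, regularization can destabilize an equilibrium that is already perfectly sparse. Let $\operatorname{sat}_a$ clip each coordinate to $[-a,a]$. In this section $\delta_t=0$, all off-diagonal weights equal a number $\lambda$, and we consider runs whose first two stages are well defined.

**Theorem 4.** For every $D\in\mathbb R^{\nu\times\nu}$, there is a game with $\nu+1$ players, independent dynamics and $Q^i\succ0$ in which all these runs remain well defined and the following hold.

(a) Assumptions 1 and 2 hold, with $Z^*$ exponentially stable and $P^*=0$. For $\lambda=0$, every run converges to $Z^*$.

(b) For every $\lambda>0$, one column $k_t\in\mathbb R^\nu$ of one player's policy matrix obeys
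$$k_{t-1}=\operatorname{sat}_{\lambda/6}(Dk_t),\qquad t\le T-2.\tag{17}$$

(c) Let $\nu=1$ and $D=-2$. For every $\lambda>0$, there is an open set of positive definite terminal costs, with $Z^*$ in its closure, from which the run approaches an exponentially stable cycle of period two. On this cycle, a penalized entry of the policy alternates between $\pm2\lambda/9$. For each fixed $\lambda$, both the stable equilibrium and the stable cycle persist under small changes of the game data.

In (c), a larger penalty makes the penalized gain larger. The neighborhood in [1, Corollary 1] therefore cannot be reduced to a point for all games.

## VI. Conclusion

The number $\hat\rho$ characterizes uniform incremental stability of sparse dynamic programming near a Nash equilibrium. For almost all costs, it turns the neighborhood guarantee of [1] into exponential convergence with sharp error orders. Large weights stabilize the recursion for the sampled agents of Theorem 3, but not for all games.

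The necessity in Theorem 1 concerns all weight schedules and disturbances, so a particular constant weight may still give convergence when $\hat\rho\ge1$. Describing such weights remains open, as does the behavior of intermediate weights in strongly coupled games.

## Appendix

Throughout, $M=S^\top S$ and $M^*=S^{*\top}S^*$.

### Proof of Lemma 1

Let $\Delta=X-U$. Since $\Theta=-M\Delta$, we have $\|\Delta\|^2+\|\Theta\|^2\le\chi^2\|S\Delta\|^2$.

By (5), the term $-\langle\Theta_b,\Delta_b\rangle$ is at most $\lambda_b\|\Delta_b\|$. It is also at most $\|U_b\|\|\Theta_b\|$, because $\langle\Theta_b,X_b\rangle\ge0$. Use the first bound when $\lambda_b\le\|U_b\|$ and the second otherwise. The Cauchy–Schwarz inequality gives
$$\|S\Delta\|^2=-\langle\Theta,\Delta\rangle\le d_\lambda(U)\big(\|\Delta\|^2+\|\Theta\|^2\big)^{1/2}\le\chi\, d_\lambda(U)\|S\Delta\|.$$

For the lower bound, each block has either $X_b=0$, so that $\|\Delta_b\|=\|U_b\|$, or $\|\Theta_b\|=\lambda_b$. Hence $d_\lambda(U)^2\le\|\Delta\|^2+\|\Theta\|^2\le\chi^2\|S\Delta\|^2$. ∎

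### Sensitivity of the Group Lasso

The following facts are essentially known [12]. We prove the form that we need.

**Lemma 2.** Let $X=\pi_{S,\lambda}(U)$.

(a) If $X'=\pi_{S',\lambda}(U')$, then
$$\sigma_{\min}(S)^2\|X-X'\|\le\|M(U-U')\|+\|(M-M')(X'-U')\|.$$

(b) Let $X$ vanish on a set $\mathcal E$ of blocks, and let every other block with positive weight be nonzero. If $\|\Theta_b\|<\lambda_b$ on $\mathcal E$, then $X$ is locally a smooth function of $(S,U)$. Its derivative satisfies $\dot X_b=0$ on $\mathcal E$ and
$$\big[M(\dot X-\dot U)+\dot M(X-U)\big]_b+c_b\big(\dot X_b-\langle v_b,\dot X_b\rangle v_b\big)=0,\qquad b\notin\mathcal E.\tag{18}$$
Here $c_b=\lambda_b/\|X_b\|$ and $v_b=X_b/\|X_b\|$, and the last term is omitted when $\lambda_b=0$.

(c) If $\lambda$ vanishes outside $\mathcal O$, then the derivative of $\pi_{S^*,\lambda}$ exists and belongs to $\mathcal K$ almost everywhere.

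*Proof.* (a) Monotonicity of the subdifferential gives $\langle\Theta-\Theta',X-X'\rangle\ge0$. Substitute
$$\Theta-\Theta'=-M(X-X')+M(U-U')-(M-M')(X'-U')$$
and apply the Cauchy–Schwarz inequality.

(b) Set $X_b=0$ on $\mathcal E$ and impose the equalities in (5) on the other blocks. The Jacobian of these equations in the free blocks is positive definite. The implicit function theorem gives a locally unique smooth solution, whose derivative obeys (18). The strict inequalities on $\mathcal E$ persist, so this solution satisfies (5).

(c) Partition the space of $U$ into finitely many measurable sets according to $\mathcal E=\{b\in\mathcal O:X_b=0\}$. On each set, continuity and local uniqueness show that $\pi_{S^*,\lambda}$ locally agrees with the smooth solution constructed in (b). Two Lipschitz maps that agree on a measurable set have the same derivative almost everywhere on it. Finally, (18) with $M=M^*$ and $\dot M=0$ is the optimality condition of (10). ∎

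### Proof of Theorem 1

*Sufficiency.* Fix $\hat\rho<\kappa_0<\kappa<1$. Following [13], define the norm
$$|H|=\sup_{k\ge0}\ \sup_{K_1,\dots,K_k\in\mathcal K}\kappa_0^{-k}\|L_{K_k}\cdots L_{K_1}H\|.$$
It is finite and satisfies $|L_KH|\le\kappa_0|H|$ for all $K\in\mathcal K$.

*Step 1: a model contraction.* Given $\lambda$, let $\pi^\circ$ be the map (4) with matrix $S^*$ and with the weights outside $\mathcal O$ set to zero. By Lemma 2(a), its Lipschitz constant is bounded independently of $\lambda$. We claim that, for all $V$ and $H$,
$$\big|\mathcal FH+\mathcal G\big(\pi^\circ(V+\mathcal PH)-\pi^\circ(V)\big)\big|\le\kappa_0|H|.\tag{19}$$
Fix $H$. By Lemma 2(c) and Fubini's theorem, for almost every $V$ the map $\pi^\circ$ has a derivative $K(s)\in\mathcal K$ at $V+s\mathcal PH$ for almost every $s\in[0,1]$. The expression inside the norm then equals $\int_0^1L_{K(s)}H\,ds$, which proves (19) for such $V$. Continuity extends it to all $V$.

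*Step 2: the actual map contracts.* For later use we allow perturbed data $\Gamma'$. Write $\hat\Phi(Z,\delta)$ for one step of (6) with data $\Gamma'$ and weights $\lambda$. For small $\eta>0$, let $\mathcal U=\{Z:|Z-Z^*|\le\eta\}$, and suppose that $\|\Gamma'-\Gamma\|$, $\|\delta\|$ and $d_\lambda(P^*)$ are at most $\eta$. The constants in $O(\cdot)$ below depend only on $\Gamma$, $Z^*$ and $\kappa_0$.

For $Z\in\mathcal U$, let $U=P(Z)+\delta$, $X=\pi_{S(Z),\lambda}(U)$ and $\Delta=X-U$. Then $U-P^*=O(\eta)$, so $d_\lambda(U)=O(\eta)$. Lemma 1 gives $\Delta=O(\eta)$ and $X-P^*=O(\eta)$.

Use primes for the quantities at a second point $Z'\in\mathcal U$, with the same data, weights and disturbance. Put $H=Z-Z'$. Smoothness of $P$ and Lemma 2(a) give
$$U-U'=\mathcal PH+O(\eta|H|),\qquad X-X'=O(|H|),\qquad\Delta-\Delta'=O(|H|).$$

Let $\Lambda$ be the multiplier $\Theta$ with its blocks in $\mathcal O$ set to zero. A block $b\notin\mathcal O$ with $\lambda_b>0$ has $P_b^*\ne0$. For small $\eta$, it therefore has $\lambda_b\le\eta$ and $\|X_b\|,\|X_b'\|\ge\|P^*_b\|/2$. By (5), $\Lambda-\Lambda'=O(\eta|H|)$. Now define
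$$V=U+\big(I-(M^*)^{-1}M\big)\Delta-(M^*)^{-1}\Lambda.$$
Then $M^*(V-X)=\Theta-\Lambda$, so (5) shows that $X=\pi^\circ(V)$. Likewise $X'=\pi^\circ(V')$.

Both factors in the middle term of $V$ are $O(\eta)$ and are Lipschitz in $Z$. Hence $V-V'=\mathcal PH+O(\eta|H|)$. Smoothness of $\mathcal V$ and the Lipschitz bound on $\pi^\circ$ now yield
$$\begin{aligned}\hat\Phi(Z,\delta)-\hat\Phi(Z',\delta)&=\mathcal FH+\mathcal G(X-X')+O(\eta|H|)\\&=\mathcal FH+\mathcal G\big(\pi^\circ(V'+\mathcal PH)-\pi^\circ(V')\big)+O(\eta|H|).\end{aligned}$$
By (19), this has norm at most $\kappa|H|$ once $\eta$ is small. Fix such an $\eta$. Lemma 2(a) also bounds the dependence on $\delta$, so
$$|\hat\Phi(Z,\delta)-\hat\Phi(Z',\delta')|\le\kappa|Z-Z'|+C\|\delta-\delta'\|\qquad\text{on }\mathcal U.\tag{20}$$

*Step 3: invariance.* Applying Lemma 1 at $Z^*$ gives
$$|\hat\Phi(Z^*,\delta)-Z^*|\le C\big(\|\delta\|+d_\lambda(P^*)+\|\Gamma'-\Gamma\|\big).\tag{21}$$
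Choose $\epsilon\le\eta$ so that $3C\epsilon\le(1-\kappa)\eta$ and $\mathcal U$ contains the $\epsilon$-ball around $Z^*$. When the three terms in (21) are at most $\epsilon$, (20) and (21) show that $\hat\Phi(\cdot,\delta)$ maps $\mathcal U$ into itself. Iterating these inequalities proves (12) and (13).

*Necessity.* Suppose that Definition 2 holds at rate $\kappa$, and fix $K_1,\dots,K_k\in\mathcal K$. For small $s>0$, we construct a run from $\hat Z_{T+1}=Z^*$ whose first $k$ steps have Jacobians close to $L_{K_1},\dots,L_{K_k}$.

Let $Z$ be the value tuple before step $l$, and let $K_l$ have parameters $(\mathcal E,c_b,v_b)$. Define matrices $X^\circ,\Theta^\circ$ by $X^\circ_b=v_b$ and $\Theta^\circ_b=c_bv_b$ on $\mathcal O\setminus\mathcal E$, with all other blocks zero. Use the weights $sc_b$ on $\mathcal O\setminus\mathcal E$, $s$ on $\mathcal E$, and $0$ elsewhere. These weights have $d_\lambda(P^*)=0$. Use the disturbance
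$$\delta=P^*-P(Z)+sX^\circ+sM(Z)^{-1}\Theta^\circ.$$
By (5), the resulting policy is exactly $P^*+sX^\circ$, with multiplier $s\Theta^\circ$. By induction, $Z-Z^*$ and $\delta$ are $O(s)$ during these $k$ steps. Afterwards use zero weights and disturbances. The run is admissible in Definition 2 for small $s$.

Freeze these weights and disturbances, and vary the terminal value. Lemma 2(b) applies at each of the $k$ steps, because the multiplier vanishes on $\mathcal E$. In (18), the coefficients are those of $K_l$, while $M=M^*+O(s)$ and $X-U=O(s)$. The Jacobian of step $l$ therefore tends to $L_{K_l}$ as $s\to0$.

By (12), the product of the $k$ Jacobians has operator norm at most $C\kappa^k$. Letting $s\to0$ gives the same bound for $L_{K_k}\cdots L_{K_1}$. Hence $\hat\rho\le\kappa$. ∎

### Proof of Corollary 1

The constant $C$ may increase from line to line.

(a) Continuity gives $d_\lambda(P^*)\le\xi$. For $\xi\le\epsilon$, Steps 2 and 3 show that $\hat\Phi=\hat\Phi(\cdot,0)$ is a $\kappa$-contraction of $\mathcal U$ into itself. It has a unique fixed point $Z_\lambda\in\mathcal U$.

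Choose $k$ such that the unregularized run of $\Gamma$ from $\bar Z$ lies in the interior of $\mathcal U$ after $k$ steps. We show by induction over these steps that $\hat Z_t\to Z_t$ as $\xi\to0$, uniformly over the admissible choices. If this holds at $t+1$, then $S(\hat Z_{t+1})$ is uniformly invertible and
$$d_\lambda(P(\hat Z_{t+1}))\le\xi+\|P(\hat Z_{t+1})-P_t\|\to0.$$
Lemma 1 gives $\hat P_t\to P_t$, and so $\hat Z_t\to Z_t$. Thus the run enters $\mathcal U$ for small $\xi$. The policy is uniformly Lipschitz in $Z$ on $\mathcal U$, and the first $k$ steps can be absorbed into $C$. This proves (a).

(b) From now on, all maps refer to the perturbed game. Both $\Phi$ and $\hat\Phi$ are $\kappa$-contractions of $\mathcal U$. Put $E=S(Z_\lambda)P_\lambda-Y(Z_\lambda)$ and $e=|Z_\lambda-Z_{\rm N}|$. Then
$$(1-\kappa)e\le|\hat\Phi(Z_{\rm N})-Z_{\rm N}|\le Cd,\qquad(1-\kappa)e\le|\Phi(Z_\lambda)-Z_\lambda|\le C\|E\|.$$
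By Lemma 1, $\|E\|$ is comparable to $d_\lambda(P(Z_\lambda))$, which differs from $d$ by at most $Ce$. Therefore
$$d/C\le\|E\|\le Cd.\tag{22}$$
Finally, $P_\lambda-P_{\rm N}=S(Z_\lambda)^{-1}E+O(e)$. Together with (22) and $e\le Cd$, this gives both bounds.

(c) Lemma 1, (a) and (b) bound the multiplier at stage $t$ by $Cd_\lambda(P(\hat Z_{t+1}))\le C(d+\kappa^{T-t})$. A nonzero block has $\|\Theta_b\|=\lambda_b$, which proves the claim.

(d) For small $\xi$, there are uniform $q,r>0$ with $Q^i\succeq qI$ and $R^{ii}\succeq rI$. The update (3) preserves semidefiniteness, so $Z^i_\lambda\succeq qI$. The equation $Z_\lambda=\mathcal V(Z_\lambda,P_\lambda)$ is then a strict Lyapunov equation. It shows that $P_\lambda$ is stabilizing and that $J^i(x)=\frac12x^\top Z^i_\lambda x$.

Let player $i$ use $u^i=-P^i_\lambda x+v$, and let $x^+$ be the next state. Expanding the squares gives the standard identity
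$$\ell^i+J^i(x^+)-J^i(x)=\tfrac12v^\top S_{ii}v-v^\top E^ix,\tag{23}$$
where $S_{ii}=R^{ii}+B^{i\top}Z^i_\lambda B^i\succeq rI$. The right side is at least $-\|E\|^2\|x\|^2/(2r)\ge-\|E\|^2\ell^i/(qr)$. A deviation with finite cost has $x_t\to0$. Summing (23) therefore gives $J^i\le(1+\|E\|^2/(qr))J^i_{\rm br}$.

Conversely, deviating only at the first stage, with $v=S_{ii}^{-1}E^ix_1$, saves $\frac12x_1^\top E^{i\top}S_{ii}^{-1}E^ix_1$. For some $i$ and some unit vector $x_1$, this saving is at least $\|E\|^2/C$, while $J^i(x_1)\le C$. Now apply (22). ∎

### Proof of Theorem 2

Suppose first that $(A,B)$ is not stabilizable. Then some complex $w\ne0$ satisfies $A^\top w=\mu w$ and $B^\top w=0$ with $|\mu|\ge1$. Put $H^i=\operatorname{Re}(w\bar w^\top)$ for all $i$. By (2) and (3), $\Phi(Z+sH)=\Phi(Z)+s|\mu|^2H$. No fixed point is LAS, so the claim is vacuous.

Now let $(A,B)$ be stabilizable. Write $\mathsf R=(R^{ii})_i$, and let $\Omega$ be the open set of pairs $(Z,\mathsf R)$ with $R^{ii}\succ0$ and $S$ invertible. The Jacobian $L(Z,\mathsf R)$ of $\Phi$ is rational on $\Omega$ and does not depend on $Q$. It equals $\mathcal F+\mathcal G\mathcal P$, with (9) evaluated at $Z$.

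*Step 1: $\rho(L)<1$ at some point of $\Omega$.* The map $L(sZ,s\mathsf R)$ equals $L(Z,\mathsf R)$ computed with cross weights $R^{ij}/s$. Letting $s\to\infty$, we see that it suffices to treat zero cross weights.

Let $\mathcal R_i$ be the reachable subspace of $(A,[B^1\cdots B^i])$. Choose an orthonormal basis adapted to $\mathcal R_1\subseteq\dots\subseteq\mathcal R_N\subseteq\mathbb R^m$. This only conjugates $L$. It splits the state into $N+1$ layers, some possibly empty.

In this basis, $A$ is block upper triangular with diagonal blocks $\tilde A_1,\dots,\tilde A_{N+1}$, and $B^i$ vanishes beyond layer $i$. Let $\tilde B_i$ be the component of $B^i$ in layer $i$. Each pair $(\tilde A_i,\tilde B_i)$ is controllable, and $\rho(\tilde A_{N+1})<1$. Let $Z^i$ vanish except for its $i$th diagonal block, which is the stabilizing solution of the regulator Riccati equation for $(\tilde A_i,\tilde B_i,I,R^{ii})$.

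Then $Z^iB^j=0$ for $j<i$. Hence $S$ is block upper triangular with positive definite diagonal blocks. The matrices $Y$, $P$ and $F=A-BP$ are also block upper triangular. The diagonal blocks of $F$ are the regulator closed loops and $\tilde A_{N+1}$, so $\rho(F)<1$.

Block row $j$ of $G^i$ vanishes for $j<i$, because $Z^iB^j=0$. It vanishes for $j=i$ by (2). Block row $j$ of $\mathcal PH$ depends only on $H^l$ with $l\ge j$. Thus $(\mathcal G\mathcal PH)^i$ depends only on $H^l$ with $l>i$. So $L$ is block triangular in the player index, and $\rho(L)=\rho(F)^2<1$.

*Step 2: the exceptional set.* Consider the rational functions $\det(I-L\otimes L)$ and $\|P_b\|^2$ on $\Omega$. The first is not identically zero, by Step 1. Let $\mathcal N$ be the union of the zero sets of those functions that are not identically zero. It is a null set.

The map $\Psi(Z,\mathsf R)=(Z-\Phi(Z)+Q,\ \mathsf R)$ does not depend on $Q$. It is smooth between spaces of equal dimension, so $\Psi(\mathcal N)$ is null.

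Let $(Q,\mathsf R)\notin\Psi(\mathcal N)$, and let $Z^*$ satisfy Assumptions 1 and 2. Since $\Psi(Z^*,\mathsf R)=(Q,\mathsf R)$, we have $(Z^*,\mathsf R)\notin\mathcal N$. An eigenvalue $\mu$ of $L_I$ with $|\mu|=1$ would make $\mu\bar\mu=1$ an eigenvalue of $L_I\otimes L_I$, so there is none. An eigenvalue with $|\mu|>1$ would make $Z^*$ unstable. Hence $\rho(L_I)<1$.

For $b\in\mathcal O$, the function $P_b$ vanishes at a point outside $\mathcal N$, so it vanishes identically. Thus $(\mathcal PH)_b=0$ for all $H$. By (10), $K\mathcal P=\mathcal P$ for all $K\in\mathcal K$, and so $\hat\rho=\rho(L_I)$. ∎

### Proof of Theorem 3

*The limiting equation.* Write (15) as $\dot W=f(W)$. We use the following classical result [17, Ch. 3]. Under stabilizability and detectability, the regulator Riccati differential equation has a global solution from every positive semidefinite initial value, and this solution converges to the stabilizing algebraic solution.

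Hence each $W_{ii}(s)$ converges, and $\mathsf F_i(s)$ tends to a Hurwitz matrix $\mathsf F_i^\infty$. The equations for $i\ne j$ are linear, with coefficients that tend to a Hurwitz operator. So $W(s)$ tends to an equilibrium $W^\infty$, and (16) is finite. The Jacobian of $f$ at $W^\infty$ is block triangular, with diagonal blocks $H\mapsto(\mathsf F_i^\infty)^\top H+H\mathsf F_j^\infty$. It is therefore Hurwitz.

*An auxiliary recursion.* Replace the Lasso step by the minimization of $\|SX-Y\|$ over block diagonal $X$. Put $W_{ij}=hZ^i_{ij}$. By (2) and (14),
$$S_{ij}=\mathbf 1_{i=j}R^{ii}+h^{-1}B_i^\top W_{ij}B_j=\mathbf 1_{i=j}R^{ii}+O(h),\qquad Y_{ij}=h^{-1}B_i^\top W_{ij}A_j=\mathsf B_i^\top W_{ij}+O(h).$$
All remainder bounds here and below hold uniformly on bounded sets of $W$, as do the same bounds on their first derivatives in $W$. The minimizer has diagonal blocks
$$X_{jj}=\Big(\sum_iS_{ij}^\top S_{ij}\Big)^{-1}\sum_iS_{ij}^\top Y_{ij}=\mathsf K_j+O(h).$$
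The closed loop is block diagonal, with blocks $I+h\mathsf F_j+O(h^2)$. By (3), the variables $W$ obey a closed recursion
$$W^+=W+hf(W)+O(h^2).\tag{24}$$
The matrix $\Theta=S^\top(Y-SX)$ has zero diagonal blocks, and
$$\Theta_{(i,j)}=R^{ii}\mathsf B_i^\top W_{ij}+O(h),\qquad i\ne j.\tag{25}$$
For each fixed $s_0$, the discrete Gronwall inequality shows that the $l$th iterate of (24) equals $W(lh)+O(h)$ whenever $lh\le s_0$.

(a) Choose a Lyapunov inner product for the Jacobian of $f$ at $W^\infty$. In this inner product, there are $a>0$ and a closed ball $\mathcal B$ around $W^\infty$ on which $\langle H,f'(W)H\rangle\le-2a\langle H,H\rangle$. Shrink $\mathcal B$ so that $\|R^{ii}\mathsf B_i^\top W_{ij}\|<\lambda_{(i,j)}$ on it for all $i\ne j$.

For small $h$, the map (24) has Lipschitz constant at most $1-ah$ on $\mathcal B$ and moves its center by $O(h^2)$. It therefore maps $\mathcal B$ into itself and has a fixed point within $O(h)$ of $W^\infty$. The solution $W(s)$ reaches the interior of $\mathcal B$ in finite time, so the auxiliary run does too for small $h$. It then converges exponentially.

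Along the whole auxiliary run, $S$ is invertible, and (25) gives $\|\Theta_b\|\le\lambda_b$ for small $h$. By (5), the auxiliary run is the run (6), for these weights and all larger ones.

The limiting closed loop has blocks $I+h\mathsf F_j^\infty+O(h^2)$, so it is stable for small $h$. Given the policies, (3) is an affine recursion in $\hat Z^i_t$. Its coefficients converge exponentially, and its limiting linear part is stable. Hence all of $\hat Z_t$ converges exponentially.

(b) Choose $s$ with $\|R^{ii}\mathsf B_i^\top W_{ij}(s)\|>\lambda_{(i,j)}$. The diagonal blocks are unpenalized, so (6) agrees with the auxiliary run as long as its policies are block diagonal. If this continued through the iterate $l=\lfloor s/h\rfloor$, then (25) would contradict (5) for small $h$. ∎

### Proof of Theorem 4

*The game.* Player $0$ has state $(y,z)\in\mathbb R\times\mathbb R^\nu$. Player $i\in\{1,\dots,\nu\}$ has state $(\alpha_i,\beta_i)\in\mathbb R^2$. The dynamics are
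$$y^+=y/2,\qquad z^+=u^0,\qquad\alpha_i^+=u^i,\qquad\beta_i^+=\alpha_i.$$
Let $R^{ii}=I$, $R^{ij}=0$ for $i\ne j$, $Q^0=I$, and
$$x^\top Q^ix=\|x\|^2+c\|z\|^2+4\alpha_iz_i-16\beta_i(Dz)_i,\qquad i\ge1,$$
with $c$ large enough that $Q^i\succ0$. We index matrix entries by these coordinates.

*Reduction.* Let $\mathcal M$ be the set of tuples in which each $Z^i$ agrees with $Q^i$ on the rows and columns of $z$ and $\beta$, and has $Z^i_{\alpha\alpha}=2I$.

When $S$ is invertible, a zero column of $Y$ gives a zero column of $\hat P$, because zeroing that column increases neither term of (4). The $z$ and $\beta$ columns of $A$ vanish, and hence so do those of $Y$, $\hat P$ and $A-B\hat P$. After one step, $Z^i$ therefore agrees with $Q^i$ on these rows and columns.

At the next step, column $\alpha_j$ of $Y$ has entries $Q^0_{z\beta_j}=0$ and $Q^i_{\alpha_i\beta_j}=0$. The closed loop then maps $e_{\alpha_j}$ to $e_{\beta_j}$, so the new $Z^i_{\alpha\alpha}$ equals $Q^i_{\alpha\alpha}+Q^i_{\beta\beta}=2I$. Thus $\hat Z_{T-1}\in\mathcal M$. On $\mathcal M$,
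$$S=\begin{bmatrix}2I&0\\2I&3I\end{bmatrix},$$
so all further stages are well defined and stay in $\mathcal M$.

For $Z\in\mathcal M$, put $w_i=Z^i_{\alpha_iy}$ for $i\ge1$. Only the $y$ column of $Y$ can be nonzero, and it equals $(0,w/2)$. The $y$ column $(k,p)$ of $\hat P$ minimizes
$$\sum_{i=1}^\nu\Big(2k_i^2+\tfrac12(2k_i+3p_i-w_i/2)^2+\lambda|p_i|\Big).$$
Let $g=w/2-3p$. Minimizing over $k$ gives $k=g/4$ and leaves $\sum_i\big(g_i^2/4+\frac\lambda3|w_i/2-g_i|\big)$. Hence
$$k=\operatorname{sat}_{\lambda/6}(w/8),\qquad p=(w/2-4k)/3.\tag{26}$$

By (3), the new entry $Z^i_{\alpha_jy}$ is $-Q^i_{\beta_jz}k$. It vanishes unless $j=i$, and
$$w^+=8Dk.\tag{27}$$
The new entry $Z^i_{yy}$ is $1+Z^i_{yy}/4$ plus a polynomial in $(k,p,Z^i_{\alpha y})$ that vanishes when $k=p=0$.

(a) Let $Z^*\in\mathcal M$ have $Z^{i*}_{\alpha y}=0$ and $Z^{i*}_{yy}=4/3$. It is a fixed point with $P^*=0$ and $Z^{i*}\succeq Q^i\succ0$. For $\lambda=0$, (26) gives $k=0$. After three steps, a run differs from $Z^*$ only in the $yy$ entries, and these differences then shrink by a factor of four per step. Since $\Phi$ is smooth near $Z^*$, this proves exponential stability.

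(b) Equations (26) and (27) give (17).

(c) By Lemma 2(a), the conditions that the first two stages are well defined and that $k_{T-2}\ne0$ are open in the terminal cost. They hold at every point of $\mathcal M$ with $w\ne0$, and hence at positive definite points arbitrarily close to $Z^*$.

By (17), $|k_t|$ then doubles until it saturates, after which $k_t$ alternates between $\pm\lambda/6$. On this cycle $w=16k$, so $p=4k/3=\pm2\lambda/9$. The $yy$ entries converge to a sequence of period two.

On the cycle, block $(1,0)$ of the policy is nonzero. Block $(0,1)$ vanishes and has zero multiplier. By Lemma 2(b), the step map is smooth in the value tuple and the data near the cycle. A nearby run enters $\mathcal M$ after two steps, with $|w|/8$ close to $\lambda/3$, so its third step saturates. From then on it differs from the cycle only in the $yy$ entries, which contract by a factor of four per step.

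The cycle is therefore exponentially stable, and the Jacobian of the second iterate at a cycle point has spectral radius below one. By the implicit function theorem, the cycle persists and remains stable under small changes of the data. The same argument applies to the fixed point $Z^*$ of $\Phi$. ∎
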